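\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\allowdisplaybreaks

\title{\textbf{Goodness-of-Fit Tests via Leave-One-Out Kernel Likelihood Ratios: Null Distribution and Bootstrap Validity for Arbitrary Densities}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper develops a distribution theory for the log-likelihood ratio between a leave-one-out kernel density estimator and a parametric model. We prove a Berry--Esseen bound that holds for every density on $\mathbb{R}^d$, every positive radially decreasing kernel and every bandwidth. No smoothness, compact support or lower bound on the density is required. The main tool is a reverse Efron--Stein inequality, which handles the degeneracy of the statistic under the null hypothesis without any asymptotic expansion. With a heavy-tailed kernel, or a polynomially small floor under the kernel, logarithmic moment conditions imply that the statistic is asymptotically normal, and the parametric bootstrap asymptotically controls the level in regular models. For the unmodified Gaussian kernel and densities with all moments, universal asymptotic normality holds if and only if $d\ge5$. For the test of multivariate normality with that kernel and the usual data-driven bandwidth, we obtain asymptotic normality and an asymptotically exact bootstrap in every dimension $d\ge2$.
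\end{abstract}

\section{Introduction}

A goodness-of-fit statistic can be used as a test only if its null distribution can be approximated. For kernel tests based on the $L^2$ distance, such approximations go back to Bickel and Rosenblatt (1973) and Fan (1994). For the $L^1$ deviation of a kernel estimator from its mean, Gin\'e, Mason and Zaitsev (2003) proved a central limit theorem valid for every univariate density.

Much less is known for the Kullback--Leibler divergence, because the logarithm is singular where data are scarce. Hall (1987) showed how strongly the tails of the kernel and of the density affect the leave-one-out likelihood. Root-$n$ limit theorems for kernel entropy estimators, such as those of Hall and Morton (1993), do not give a null distribution, since their leading term cancels in the likelihood ratio. Robinson (1991) avoided this degeneracy by reweighting the observations, and Zheng (2000) worked with a linearized divergence. Hong and White (2005) obtained a degenerate normal limit and a valid bootstrap for entropy measures of serial dependence. Their argument expands the logarithm, and it assumes smooth densities that are bounded away from zero on a compact support. Such assumptions exclude the normal, gamma and Laplace families.

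Let $X_1,\ldots,X_n$ be i.i.d.\ with density $f$ on $\mathbb{R}^d$. The hypothesis of interest is
$$
H_0: f=f_0(\cdot;\theta_0)\quad\text{for some }\theta_0\in\Theta .
$$
Al-Labadi, Alzaatreh, Yu and Bao (2026) proposed rejecting $H_0$ for large values of
\begin{equation}\label{TS}
\log T_n=\sum_{i=1}^n\bigl\{\log\hat f_{-i}(X_i)-\log f_0(X_i;\hat\theta)\bigr\},
\end{equation}
where $\hat f_{-i}$ is the kernel estimator computed without $X_i$ and $\hat\theta$ is the maximum likelihood estimator. They recommend the Gaussian kernel and calibrate the test by a parametric bootstrap. Their theorem is a law of large numbers for $n^{-1}\log T_n$. It leaves open both the null distribution and the validity of the bootstrap. We address these two questions as follows.

\begin{itemize}[leftmargin=2em]
\item Theorem~\ref{BE} gives a finite-sample normal approximation for every density. Up to logarithms, its error is the size of the largest summand divided by the standard deviation.
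\item Theorem~\ref{CLT} deduces asymptotic normality without smoothness assumptions. It covers heavy-tailed and floored kernels in all dimensions, and the unmodified Gaussian kernel for $d\ge5$. Example~2 shows that the last restriction is sharp.
\item Theorem~\ref{boot} identifies the limiting level of the bootstrap test and shows that it never exceeds the nominal level.
\item Theorem~\ref{normal} treats the test of multivariate normality exactly as Al-Labadi et al.\ implement it. For every $d\ge2$, the statistic is asymptotically normal and the level converges to the nominal one.
\end{itemize}

General normal approximations for geometric statistics do not directly give these results. The distribution-free bound of Chatterjee (2008, Theorem~3.4) concerns summands that depend on $k$ nearest neighbors. Even for fixed $k$ and bounded summands, it needs a standard deviation much larger than $n^{1/3}$. The classical null standard deviation of \eqref{TS} for a bandwidth $h$ is $h^{-d/2}$, which is $n^{1/10}$ in the usual univariate setting. The applications in Lachi\`eze-Rey, Schulte and Yukich (2019) and Shi, Balasubramanian and Polonik (2022) rest on exponential stabilization and on a matching lower bound for the variance.

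Our argument starts from Chatterjee's abstract bound. Maurer and Pontil (2018) combined that bound with the Efron--Stein inequality, and the use of the operator norm of second differences follows Chatterjee (2009). The new step is to show that, for every density, the statistic is essentially a polynomial of degree $O(\log n)$ in the sense of the Hoeffding decomposition. This resembles the low-degree approximations of Linial, Mansour and Nisan (1993). It implies that the Efron--Stein inequality is sharp up to a factor $\log n$, so the variance never has to be computed. A different reverse inequality, for Poisson functionals satisfying a condition on second differences, is due to Schulte and Trapp (2022).

Section~2 fixes notation, and Section~3 proves the normal approximation. Section~4 analyzes the bootstrap. Section~5 gives two examples for the Gaussian kernel, and Section~6 discusses what remains open.

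\section{Kernel Density Estimation}

\subsection{The Leave-One-Out Estimator}

The kernel $K$ is a bounded probability density on $\mathbb{R}^d$ that is continuous at $0$ and is a nonincreasing function of $\|u\|$. For a bandwidth matrix $H$ and a \emph{floor} $\varepsilon\ge0$, let
$$
\hat f_{-i}(x)=\frac{1}{(n-1)|H|^{1/2}}\sum_{j\ne i}\Bigl\{K\bigl(H^{-1/2}(x-X_j)\bigr)+\varepsilon\Bigr\}.
$$
We assume $K+\varepsilon>0$ everywhere, so that \eqref{TS} is defined. The usual estimator has $\varepsilon=0$. The multivariate rule of thumb used by Al-Labadi et al.\ is
\begin{equation}\label{rot}
H=h^2\,\mathrm{diag}(\hat\sigma_1^2,\ldots,\hat\sigma_d^2),\qquad h=\Bigl\{\frac{4}{(d+2)n}\Bigr\}^{1/(d+4)},
\end{equation}
where the $\hat\sigma_l^2$ are the sample variances of the coordinates.

For nonrandom $H$, a linear change of variables reduces the problem to $H=h^2I_d$. Define $\kappa$, $k$ and $\lambda$ by
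$$
k(x,y)=\kappa(\|x-y\|)=\frac{K((x-y)/h)+\varepsilon}{K(0)+\varepsilon},\qquad \lambda=-\log\kappa .
$$
We study
\begin{equation}\label{F}
F=\sum_{i=1}^n\Bigl\{\log\sum_{j\ne i}k(X_i,X_j)+g(X_i)\Bigr\},\qquad \sigma^2=\Var F,
\end{equation}
for an arbitrary measurable $g$. With $g=-\log f_0(\cdot;\theta)$, this is \eqref{TS} at a known parameter, up to an additive constant. The same formula defines $F(\xi)$ for any finite set $\xi$ of at least two points.

Let $R$ be the distance from $X_1$ to the nearest of $X_2,\ldots,X_{1+\lfloor n/2\rfloor}$. Put
$$
L_p=\{n\E\lambda(R)^p\}^{1/p},\qquad G_p=\{n\E|g(X_1)|^p\}^{1/p},\qquad \Lambda_p=\log^3n+p^3L_p+G_p .
$$
For the Gaussian kernel without a floor, $\lambda(R)=R^2/(2h^2)$.

\subsection{Differences and Nearest Neighbors}

Let $X'$ and $X''$ be independent copies of $X=(X_1,\ldots,X_n)$. Write $\Delta_jF$ for $F$ minus its value after $X_j$ is replaced by $X_j'$. For $l\ne j$, write $\Delta_{lj}F$ for $\Delta_jF$ minus its value after $X_l$ is replaced by $X_l''$, and set $\Delta_{jj}F=0$. If $F_\ell$ is the component of degree $\ell$ in the Hoeffding decomposition (Efron and Stein, 1981), then
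$$
\cE_1:=\frac12\sum_j\E(\Delta_jF)^2=\sum_\ell \ell\,\E F_\ell^2,\qquad
\cE_2:=\frac14\sum_{l\ne j}\E(\Delta_{lj}F)^2=\sum_\ell \ell(\ell-1)\E F_\ell^2 .
$$
In particular, $\sigma^2\le\cE_1\le\sigma^2+\cE_2$.

We use two geometric facts. The first is the cone argument of Stone (1977). Cover $\mathbb{R}^d$ by $\gamma_d$ solid cones with vertex $y$, in each of which any two directions form an angle less than $\pi/3$. If $z,z'\ne y$ lie in one cone and $\|z'-y\|\le\|z-y\|$, then $\|z-z'\|<\|z-y\|$. In a finite set with distinct pairwise distances, let $\rk_z(y)$ be the rank of $y$ among the neighbors of $z$. It follows that at most $\gamma_dr$ points $z$ have $\rk_z(y)\le r$. Hence, for a set of $m$ points and a nonincreasing $\chi\ge0$,
\begin{equation}\label{stone}
\sum_{z\ne y}\chi(\rk_z(y))\le\gamma_d\sum_{r=1}^{m}\chi(r).
\end{equation}
Second, let $R_i=\min_{j\ne i}\|X_i-X_j\|$. The open balls with centers $X_i$ and radii $R_i/2$ are disjoint, so
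\begin{equation}\label{pack}
\sum_iR_i^d\le 4^d\max_i\|X_i\|^d .
\end{equation}

\section{Test Statistic and Asymptotic Results}

Let $\delta(F)$ be the $L^1$-Wasserstein distance between the law of $(F-\E F)/\sigma$ and $N(0,1)$. Note that $\delta(F)\le2$.

\begin{theorem}\label{BE}
Let $f$ be any density on $\mathbb{R}^d$ and let $\kappa:[0,\infty)\to(0,1]$ be any nonincreasing function. Let $n\ge12$ and $p\ge4$, and suppose that $\Lambda_p<\infty$ and $\sigma>0$. The following hold with a constant $C$ depending only on $d$.
\begin{itemize}[leftmargin=2.5em]
\item[(i)] Normal approximation:
$$
\delta(F)\le C\,\frac{\Lambda_p}{\sigma}\,\min\Bigl\{\log n,\ \frac{\cE_1}{\sigma^2}\Bigr\}.
$$
\item[(ii)] Reverse Efron--Stein inequality: if $\sigma\ge\Lambda_p$, then $\cE_1\le C\sigma^2\log n$.
\item[(iii)] Take any countable measurable partition of $\mathbb{R}^d$ into sets $Q$ with $k\ge1/2$ on $Q\times Q$, and put $\mathcal D=\sum_Q\min\{1,nP(X_1\in Q)\}$. Then
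$$
\cE_1\le C(n\log^4n+L_2^2+G_2^2),\qquad \cE_2\le C(\mathcal D\log^5n+L_2^2).
$$
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Step 1: The statistic has logarithmic degree.}
Define a Hilbert norm on square-integrable functions of $X$ by $\|W\|_*^2=\sum_{\ell\ge0}(5/4)^\ell\,\E W_\ell^2$. We claim that
\begin{equation}\label{degree}
\|F\|_*\le Cn\Lambda_p .
\end{equation}
Let $\|W\|_{*,X_1}$ be the same norm computed in $X_2,\ldots,X_n$ with $X_1$ held fixed. Fixing one coordinate lowers the degree by at most one, so $\|W\|_*^2\le\frac54\E\|W\|_{*,X_1}^2$.

Put $S=\sum_{j\ge2}k(X_1,X_j)$ and let $t>0$. Given $X_1$, the variable $e^{-tS}$ is a product of $n-1$ i.i.d.\ factors in $[0,1]$. If their mean is $a$, their variance $v$ is at most $a(1-a)$. Since $1+(1-a)/4\le a^{-1/4}$,
$$
\|e^{-tS}\|_{*,X_1}^2=\bigl(a^2+\tfrac54v\bigr)^{n-1}\le a^{3(n-1)/4}\le1 .
$$
Consequently $\|1-e^{-tS}\|_{*,X_1}^2\le2(1-a^{n-1})\le2\min(1,nt)$. As $a^{n-1}=\E(e^{-tS}\mid X_1)$, Jensen's inequality gives
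$$
\|e^{-tS}\|_*\le2(\E e^{-tS})^{3/8},\qquad \|1-e^{-tS}\|_*\le2\min(1,\sqrt{nt}).
$$
Next, $S\ge e^{-\lambda(R)}$ and $\|\lambda(R)\|_4\le L_p$. For $t=e^s$ with $s>0$, therefore,
$$
\E e^{-tS}\le P\{\lambda(R)>s/2\}+\exp(-e^{s/2})\le C(1+L_p)^4s^{-4}.
$$
Apply Minkowski's inequality to $\log S=\int_0^\infty(e^{-t}-e^{-tS})\,dt/t$, splitting the integral at $t=1$. This gives
$$
\|\log S\|_*\le C\log n+C\int_0^\infty\min\bigl\{1,((1+L_p)/s)^{3/2}\bigr\}\,ds\le C(\log n+L_p).
$$
Since $\|g(X_1)\|_*\le2G_p$, the triangle inequality proves \eqref{degree}.

By Jensen's inequality, $(5/4)^{\cE_1/\sigma^2}\le\|F\|_*^2/\sigma^2$. If $\sigma\ge\Lambda_p$, the right side is at most $Cn^2$. This proves (ii).

\medskip
\noindent\textbf{Step 2: An abstract bound.}
Put
$$
\Gamma=\Bigl\|\max_j|\Delta_jF|\Bigr\|_4+\Bigl\|\max_l\sum_j|\Delta_{lj}F|\Bigr\|_4 .
$$
We show that
\begin{equation}\label{abstract}
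\delta(F)\le C\,\Gamma\cE_1/\sigma^3 .
\end{equation}
We may assume $\Gamma\le\sigma$, since otherwise this is trivial.

For $J\subsetneq\{1,\ldots,n\}$, let $X^J$ be $X$ with the coordinates in $J$ taken from $X'$. For $j\notin J$, put $U_j=\Delta_jF(X)$ and $V_j=\Delta_jF(X^J)$, and let $Y_J=\sum_{j\notin J}U_jV_j$. Theorem~2.2 of Chatterjee (2008) gives
\begin{equation}\label{chat}
\delta(F)\le\frac{\sqrt{\Var Y}}{\sigma^2}+\frac1{2\sigma^3}\sum_j\E|U_j|^3,\qquad
Y=\frac12\sum_J\frac{Y_J}{\binom n{|J|}(n-|J|)} .
\end{equation}
Let $M$ be the matrix $(\Delta_{lj}F)$. Interchanging $X'$ and $X''$ transposes $M$. Its squared operator norm is at most the product of its largest absolute row sum and its largest absolute column sum. Hence $\E\|M\|_{\rm op}^4\le\Gamma^4$.

Apply the Efron--Stein inequality to $Y_J$ as a function of $(X,X')$. Let a tilde denote the replacement of one coordinate, either $X_l$ or $X_l'$, by $X_l''$. Then
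$$
Y_J-\tilde Y_J=\sum_{j\notin J,\,j\ne l}(U_j-\tilde U_j)V_j+\sum_{j\notin J,\,j\ne l}\tilde U_j(V_j-\tilde V_j)+\I(l\notin J)(U_lV_l-\tilde U_l\tilde V_l).
$$
In the first sum, $U_j-\tilde U_j$ equals $M_{lj}$ when $X_l$ is replaced and $0$ when $X_l'$ is replaced. The second moments of this sum, added over all $2n$ coordinates, are therefore at most
$$
\E\Bigl[\|M\|_{\rm op}^2\sum_{j\notin J}V_j^2\Bigr]\le\Gamma^2\Bigl\|\sum_{j\notin J}U_j^2\Bigr\|_2 .
$$
In the second sum, interchanging the old and new coordinate shows that $\tilde U_j$ can be changed to $U_j$ without altering the second moment. The same bound then applies, with the roles of $X$ and $X^J$ reversed. The third terms contribute at most $C\sum_{l\notin J}\E U_l^4$, which obeys the same bound up to a constant.

Now $Y_\emptyset=\sum_jU_j^2$, and symmetry gives
$$
\E\Bigl(\sum_{j\notin J}U_j^2\Bigr)^2\le\E\Bigl(Y_\emptyset\sum_{j\notin J}U_j^2\Bigr)=(1-|J|/n)\,\E Y_\emptyset^2 .
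$$
Thus $\Var Y_J\le C\Gamma^2\|Y_\emptyset\|_2(1-|J|/n)^{1/2}$. Taking $J=\emptyset$ and using $\E Y_\emptyset=2\cE_1$, we obtain $\|Y_\emptyset\|_2\le2\cE_1+C\Gamma^2\le C\cE_1$. It follows that
$$
\sqrt{\Var Y}\le C\Gamma\sqrt{\cE_1}\sum_{m=1}^n\frac{(m/n)^{1/4}}{m}\le C\Gamma\sqrt{\cE_1},\qquad
\sum_j\E|U_j|^3\le\Gamma\|Y_\emptyset\|_2\le C\Gamma\cE_1 .
$$
Since $\sigma^2\le\cE_1$, \eqref{chat} implies \eqref{abstract}.

\medskip
\noindent\textbf{Step 3: Pathwise bounds on the differences.}
Call the $3n$ points $X_i,X_i',X_i''$ the \emph{pool}, and call $i$ their \emph{label}. Ranks in this step are computed in the pool. For a pool point $z$ with label $i$, define:
\begin{itemize}[leftmargin=2em]
\item $t_z$, the third smallest of the distances $\|z-X_j\|$, $j\ne i$, and $\lambda_z=\lambda(t_z)$;
\item $m_z$, the number of other pool points at distance at most $t_z$ from $z$;
\item $s_z$, the sum of $k(z,X_j)$ over $j\ne i$, omitting the two nearest $X_j$;
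\item $k_j(z)$, the largest value of $k(z,y)$ over the three points $y$ with label $j$.
\end{itemize}
Let $\cN_z=\{i\}\cup\{j:k_j(z)>s_z\}$. Put $w_j(z)=1$ for $j\in\cN_z$ and $w_j(z)=k_j(z)/s_z$ otherwise. Since $s_z\ge\kappa(t_z)$, each label in $\cN_z$ belongs to $z$ or to a point $y$ with $\rk_z(y)\le m_z$. Using \eqref{stone} with $\chi(r)=r^{-2}$, we get
\begin{equation}\label{near}
|\cN_z|\le2m_z,\qquad \sum_z\I(l\in\cN_z)\,m_z^{-2}\le C\quad\text{for every }l .
\end{equation}

Consider a sample $\tilde X$ obtained from $X$ by replacing at most two coordinates with pool points of the same labels. The contribution of $z$ to the logarithmic part of $F(\tilde X)$ is
$$
\I(\tilde X_i=z)\log\sum_{j\ne i}k(z,\tilde X_j).
$$
The sum is at least $s_z$, even after the terms with those two labels are deleted. So the contribution lies in $[-\lambda_z,\log n]$. If $j\notin\cN_z$, its first difference in coordinate $j$ is at most $w_j(z)$ in absolute value. If also $l\notin\cN_z$, its mixed difference is at most $w_l(z)w_j(z)$, because $|(\log s)''|=s^{-2}$. Combining the cases, for $l\ne j$,
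\begin{align}
|\Delta_jF|&\le|g(X_j)|+|g(X_j')|+\sum_z\bigl\{w_j(z)\log n+\lambda_z\I(j\in\cN_z)\bigr\},\label{d1}\\
|\Delta_{lj}F|&\le2\sum_z\bigl\{w_l(z)w_j(z)\log n+\lambda_z\I(l,j\in\cN_z)\bigr\}.\label{d2}
\end{align}

We next bound the weights. Let $\Omega$ be the event that, for every $z$ and every $r\ge300\log n$, at least $r/6$ of the $r$ nearest pool neighbors of $z$ belong to $X$. Given the unordered triples $\{X_j,X_j',X_j''\}$, each such count is a sum of independent Bernoulli variables with total mean $r/3$. Chernoff's bound makes each failure probability at most $e^{-r/24}$, so $P(\Omega^c)\le Cn^{-11}$. On $\Omega$, if $\rk_z(y)=r\ge300\log n$, then $s_z\ge(r/6-3)k(z,y)$, and hence $k(z,y)/s_z\le12/r$. Take $\chi(r)=1$ for $r<300\log n$ and $\chi(r)=12/r$ otherwise. Direct summation and \eqref{stone} give
\begin{equation}\label{weights}
\max_z\sum_jw_j(z)\le C\log n,\qquad \max_j\sum_zw_j(z)\le C\log n\qquad\text{on }\Omega .
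\end{equation}
Off $\Omega$, both sums are at most $3n$.

Finally, for all $a>0$ and $q\ge1$,
\begin{equation}\label{mom}
\E(\lambda_z^am_z^q)\le(Cq)^q\,\E\lambda(R)^a .
\end{equation}
To see this, condition on $z$ and let $U$ be the $f$-probability of the ball with center $z$ and radius $t_z$. Then $U\sim\mathrm{Beta}(3,n-3)$. Given $U$, the count $m_z$ is at most $5$ plus a $\mathrm{Binomial}(2n-2,U)$ variable, so its $q$th moment is at most $\{C(q+nU)\}^q$. The corresponding ball probability for $R$ has the $\mathrm{Beta}(1,\lfloor n/2\rfloor)$ law. The ratio of the first density to the second is at most $C(nu)^2e^{-nu/4}$. Since $\sup_{s\ge0}(q+s)^qs^2e^{-s/4}\le(Cq)^q$, \eqref{mom} follows.

\medskip
\noindent\textbf{Step 4: Conclusion.}
By \eqref{near}--\eqref{weights}, both maxima in the definition of $\Gamma$ are at most
$$
C\Bigl\{\log^3n+\I(\Omega^c)\,n^2\log n+\max_z\lambda_zm_z^3+\max_z|g(z)|\Bigr\}.
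$$
Bound each maximum over $z$ by an $\ell^p$ norm, and use \eqref{mom} with $a=p$ and $q=3p$. This gives $\Gamma\le C\Lambda_p$. Part (i) now follows from \eqref{abstract} and (ii) if $\sigma\ge\Lambda_p$, and it is trivial otherwise.

For (iii), the Cauchy--Schwarz inequality and \eqref{near} give
$$
\sum_j\Bigl\{\sum_z\lambda_z\I(j\in\cN_z)\Bigr\}^2+\sum_{l\ne j}\Bigl\{\sum_z\lambda_z\I(l,j\in\cN_z)\Bigr\}^2\le C\sum_z\lambda_z^2m_z^4 .
$$
The right side has mean at most $CL_2^2$. With \eqref{d1} and \eqref{weights}, this proves the bound on $\cE_1$.

If $l\ne j$, one of these labels differs from that of $z$, so $w_l(z)\wedge w_j(z)\le1\wedge s_z^{-1}$. On $\Omega$, therefore,
$$
\sum_{l\ne j}\Bigl(\sum_zw_lw_j\Bigr)^2\le\sum_{l\ne j}\Bigl(\sum_zw_l\vee w_j\Bigr)\Bigl(\sum_zw_lw_j(w_l\wedge w_j)\Bigr)\le C\log^3n\sum_z(1\wedge s_z^{-1}).
$$
If $z\in Q$ has label $i$ and $Q$ contains $m$ of the points $X_j$, $j\ne i$, then $s_z\ge(m-2)/2$. Hence $1\wedge s_z^{-1}\le5/(m+1)$. The count $m$ is binomial, and $\E(m+1)^{-1}\le1\wedge\{nP(X_1\in Q)\}^{-1}$. Thus $\E\sum_z(1\wedge s_z^{-1})\le15\mathcal D$. The event $\Omega^c$ contributes $O(1)$, and $\mathcal D\ge1$. Now \eqref{d2} gives the bound on $\cE_2$.
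\end{proof}

From now on $f$ and $K$ are fixed, while $h$, $\varepsilon$ and $g$ may depend on $n$. Constants may depend on all fixed quantities. Because of Theorem~\ref{BE}, a crude lower bound on $\sigma$ is enough for asymptotic normality. The following one holds for every density.

\begin{lemma}\label{lower}
Suppose that $h\to0$, $nh^d\to\infty$, $\varepsilon=o(h^d)$ and $\Lambda_4\le n^{O(1)}$. Then $\sigma\ge c\,h^{-d/2}/\log n$ for some $c>0$ and all large $n$.
\end{lemma}

\begin{proof}
Multiplying $k$ by a constant does not affect differences, so take $k(x,y)=K((x-y)/h)+\varepsilon$. Put $\nu=nh^d$, $\xi=\{X_3,\ldots,X_n\}$, $S_x=\sum_{z\in\xi\setminus\{x\}}k(x,z)$ and $v_z(x)=k(z,x)/S_z$. Then
\begin{align*}
D(x,y)&:=F(\xi\cup\{x,y\})-F(\xi\cup\{x\})-F(\xi\cup\{y\})+F(\xi)\\
&=\log\Bigl(1+\frac{k(x,y)}{S_x}\Bigr)+\log\Bigl(1+\frac{k(x,y)}{S_y}\Bigr)-\sum_{z\in\xi}\log\Bigl(1+\frac{v_z(x)v_z(y)}{1+v_z(x)+v_z(y)}\Bigr).
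\end{align*}
The last sum lies between $0$ and $\sum_zv_z(x)v_z(y)$. The variable $\Delta_{12}F$ has the law of
$$
\Delta=D(x,y)-D(x',y)-D(x,y')+D(x',y'),
$$
where $x,y,x',y'$ are independent draws from $f$.

Call $x$ \emph{regular} if it is a Lebesgue point of $f$ with $0<f(x)<\infty$. Almost every draw from $f$ is regular. Fix such an $x$ and put $x_n=x+hu$. We use the Lebesgue differentiation theorem for approximate identities with an integrable, radially decreasing majorant. With Chebyshev's inequality, it shows that $S_{x_n}/\nu\to f(x)$ in probability, uniformly for bounded $u$. Likewise, for a fixed bounded Borel set $E$, the set $x+hE$ contains $\nu\{f(x)\,\mathrm{vol}(E)+o_p(1)\}$ points of $\xi$.

Fix $m>0$. Cover the ball $\{z:\|z-x_n\|\le mh\}$ by finitely many cubes whose side is a small multiple of $h$. With probability tending to one, all $z\in\xi$ in the ball then have $S_z\ge c\nu$. For each $\eta>0$, Markov's inequality shows that only $o_p(\nu)$ of them have $S_z<(1-\eta)\nu f(x)$. Since $\sum_zk(z,x_n)^2\le\{K(0)+\varepsilon\}S_{x_n}$,
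\begin{equation}\label{in}
\nu\sum_{\|z-x_n\|\le mh}v_z(x_n)^2\le K(0)/f(x)+o_p(1).
\end{equation}
Now use the cones of Section~2 with vertex $x_n$. If $r$ points in the cone of $z$ are closer to $x_n$ than $z$ is, then $v_z(x_n)\le1/r$. With probability tending to one, each cone has at least $cm^d\nu f(x)$ points within distance $mh$ of $x_n$. Hence, with $C$ independent of $m$,
\begin{equation}\label{out}
\nu\sum_{\|z-x_n\|>mh}v_z(x_n)^2\le Cm^{-d}/f(x)+o_p(1).
\end{equation}
As $m$ is arbitrary, these bounds and the Cauchy--Schwarz inequality give
$$
\nu D(x,x+hu)\ge\{2K(u)-K(0)\}/f(x)-o_p(1).
$$

Let $x,x',y'$ be distinct regular points. The values $k(x',x+hu)$ and $k(x,y')$ tend to zero, so $\nu D(x',x+hu)\le o_p(1)$ and $\nu D(x,y')\le o_p(1)$. The balls of radius $mh$ about $x'$ and $y'$ are eventually disjoint, so \eqref{in} and \eqref{out} also give $\nu D(x',y')\ge-o_p(1)$.

Choose a ball $E$ about $0$ on which $K\ge0.8K(0)$. For $u\in E$ and $y=x+hu$, we have shown that $P\{\nu\Delta\ge K(0)/(2f(x))\mid x,y\}\to1$. Moreover, $f(x+h\,\cdot)\to f(x)$ in $L^1(E)$. Fatou's lemma in $x$ yields
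$$
\liminf_n\ \nu^2h^{-d}\,\E\Delta^2\ge\tfrac14K(0)^2\,\mathrm{vol}(E)\,\mathrm{vol}\{f>0\}>0 .
$$
Thus $\cE_2\ge ch^{-d}$. By \eqref{degree}, the degrees above a large multiple of $\log n$ contribute at most $1$ to $\cE_2$. Hence $\cE_2\le C\sigma^2\log^2n+1$, which proves the lemma.
\end{proof}

The next lemma reduces the data-driven rule \eqref{rot} to a change in $g$. Let $\Psi_\varepsilon(A)=\sum_i\log\hat f_{-i}(X_i)$, computed with floor $\varepsilon$ and $H=h^2A^{-1}$. Derivatives are taken over symmetric matrices $A$ with eigenvalues in $[1/2,2]$.

\begin{lemma}\label{plug}
Let $K$ be Gaussian and let $h$ be as in \eqref{rot}. Suppose that $X_1$ has all moments, and scale its coordinates to have unit variance. Assume either that $\varepsilon=n^{-\beta}$ with $\beta\ge1$, or that $\varepsilon=0$ and $d\ge2$. Put $\hat A=\mathrm{diag}(\hat\sigma_l^{-2})$ and $\psi(x)=\mathrm{diag}\{1-(x_l-\E X_{1l})^2\}$. There are nonrandom matrices $b_n=O(\log n)$ such that
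$$
\Psi_\varepsilon(\hat A)=\Psi_\varepsilon(I_d)+\sum_i\langle b_n,\psi(X_i)\rangle+o_p(h^{-d/2}/\log n).
$$
\end{lemma}

\begin{proof}
We have $\hat A=I_d+n^{-1}\sum_i\psi(X_i)+O_p(1/n)$.

First let $\varepsilon=n^{-\beta}$. The first two derivatives of $A\mapsto\log\{K(A^{1/2}u)+\varepsilon\}$ are $O(\log n)$ and $O(\log^2n)$, uniformly in $u$. Hence $\nabla\Psi_\varepsilon=O(n\log n)$ and $\nabla^2\Psi_\varepsilon=O(n\log^2n)$. Apart from a constant, each summand of $\nabla\Psi_\varepsilon(I_d)$ is a $k$-weighted average of quantities of size $O(\log n)$. In the notation of Step~3, replacing $X_j$ changes the summand belonging to $z$ by at most $Cw_j(z)\log n$. By \eqref{weights} and the Efron--Stein inequality, each entry of $\nabla\Psi_\varepsilon(I_d)$ has variance $O(n\log^4n)$. Taylor's formula proves the claim with $b_n=n^{-1}\E\nabla\Psi_\varepsilon(I_d)$ and remainder $O_p(\log^2n)$.

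Now let $\varepsilon=0$. Put $u_{ij}=(X_i-X_j)/h$ and $S_i(A)=\sum_{j\ne i}\exp(-u_{ij}^\top Au_{ij}/2)$. The derivatives of $\log S_i(A)$ are the cumulants of $-u_{ij}u_{ij}^\top/2$ under weights proportional to the terms of $S_i(A)$. If $\|u_{ij}\|^2>8(R_i^2/h^2+\log n)$, the weight of $j$ is at most $n^{-1}e^{-\|u_{ij}\|^2/8}$. Therefore
\begin{equation}\label{cum}
\|\nabla^r\log S_i(A)\|\le C(R_i^2/h^2+\log n)^r,\qquad r=1,2,3 .
\end{equation}
Take $\varepsilon'=n^{-3}$. Then $\Psi_{\varepsilon'}-\Psi_0=\sum_i\log\{1+(2\pi)^{d/2}(n-1)\varepsilon'/S_i(A)\}$. If $R_i\le h$, then $S_i(A)\ge e^{-1}$, and the $i$th gradient is $O(n^{-2}\log n)$. Otherwise that gradient is at most $C(R_i/h)^d\log n$, since $d\ge2$. By \eqref{pack},
\begin{equation}\label{unfloor}
\sup_A\|\nabla(\Psi_{\varepsilon'}-\Psi_0)(A)\|\le C\bigl(1+h^{-d}\max_i\|X_i\|^d\bigr)\log n .
\end{equation}
For every $\eta>0$, the change in $\Psi_{\varepsilon'}-\Psi_0$ between $I_d$ and $\hat A$ is thus $O_p(n^{\eta-1/2}h^{-d})=O_p(n^\eta h^2h^{-d/2})$. The claim follows, with the matrices $b_n$ belonging to $\varepsilon'$.
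\end{proof}

For the test statistic itself, we use the following conditions.
\begin{itemize}[leftmargin=3em]
\item[(C1)] There is a $\theta^*$, equal to $\theta_0$ under $H_0$, such that $\log f_0(X_1;\theta^*)$ has all moments and $\sum_i\log\{f_0(X_i;\hat\theta)/f_0(X_i;\theta^*)\}=O_p(1)$.
\item[(C2)] Either $H=h^2V$, where $V$ is a fixed positive definite matrix, $nh^d\to\infty$ and $h=O(n^{-a})$ for some $a>0$; or $H$ is given by \eqref{rot}, $K$ is Gaussian and $X_1$ has all moments.
\item[(C3)] One of the following holds:
\begin{itemize}
\item[(a)] $\varepsilon=n^{-\beta}$ for some $\beta\ge1$;
\item[(b)] $\varepsilon=0$, $K(u)\ge c(1+\|u\|)^{-C}$, and $\log(1+\|X_1\|)$ has all moments;
\item[(c)] $\varepsilon=0$, $K$ is Gaussian, $X_1$ has all moments, and $d\ge5$.
\end{itemize}
\end{itemize}
In \eqref{F} we take $g=-\log f_0(\cdot;\theta^*)$, and we add $\langle b_n,\psi\rangle$ when \eqref{rot} is used.

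\begin{theorem}\label{CLT}
Assume \textnormal{(C1)--(C3)}, under either the null hypothesis or a fixed alternative. For some constants $c_n$ and some fixed $p\ge4$,
\begin{equation}\label{A}
\log T_n=c_n+F+o_p(\sigma)\qquad\text{and}\qquad \Lambda_p\cE_1/\sigma^3\to0 .
\end{equation}
Consequently, with $m_n=c_n+\E F$,
$$
\frac{\log T_n-m_n}{\sigma}\xrightarrow{d}N(0,1).
$$
For every $\eta>0$, we have $\delta(F)=O(n^\eta h^{d/2})$ in cases \textnormal{(a)} and \textnormal{(b)}, and $\delta(F)=O(n^\eta h^{(d-4)/2})$ in case \textnormal{(c)}.
\end{theorem}

\begin{proof}
Fix $p$. We have $G_p=O(n^{1/p}\log n)$ and $R\le\|X_1\|+\|X_2\|$. Hence $L_p=O(n^{1/p}\log n)$ in cases (a) and (b), and $L_p=O(n^{1/p}h^{-2})$ in case (c). Lemma~\ref{lower} gives $\sigma\ge ch^{-d/2}/\log n$. The first assertion in \eqref{A} follows from (C1) and Lemma~\ref{plug}. The others follow from Theorem~\ref{BE}(i) and (ii) on taking $p$ large.
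\end{proof}

\begin{remark}
Under $H_0$, the moment condition in \textnormal{(C1)} holds if $f$ is bounded and $\E\|X_1\|^a<\infty$ for some $a>0$. Indeed, $P\{f(X_1)<e^{-t}\}\le P(\|X_1\|>r)+Cr^de^{-t}$ for every $r$. The density may be discontinuous everywhere on its support. Case \textnormal{(a)} includes the spherical Epanechnikov, uniform and biweight kernels, and case \textnormal{(b)} includes the Student kernels.
\end{remark}

\section{Bootstrap Calibration}

The constants $m_n$ and $\sigma$ are not explicit, but the procedure of Al-Labadi et al.\ (2026) does not need them. It consists of the following steps.
\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=5em]
\item Draw $B$ independent samples of size $n$ from $f_0(\cdot;\hat\theta)$.
\item Apply to each sample the rules used for the data, including those for $\hat\theta$ and $H$. Call the resulting statistics $\log T_n^{*(1)},\ldots,\log T_n^{*(B)}$.
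\item Put $p_{\rm boot}=\{1+\sum_b\I(T_n^{*(b)}\ge T_n)\}/(B+1)$.
\end{enumerate}
We add the usual parametric regularity condition.
\begin{itemize}[leftmargin=3em]
\item[(C4)] The model is differentiable in quadratic mean at the interior point $\theta_0$, with score $\dot\ell$ and nonsingular information matrix $\mathcal I$. Moreover, $\sqrt n\,\mathcal I^{1/2}(\hat\theta-\theta_0)=Z_n+o_p(1)$, where $Z_n=n^{-1/2}\mathcal I^{-1/2}\sum_i\dot\ell(X_i)$.
\end{itemize}
Put $\rho_n=\|\Cov(F,Z_n)\|/\sigma\in[0,1]$. Fix $B$ and a level $\alpha=j/(B+1)<1/2$, where $j$ is a positive integer. Let $N_0,\ldots,N_B$ be independent standard normal variables, and let $N_{(j)}$ be the $j$th largest of $N_1,\ldots,N_B$. Define $\pi(s)=P(sN_0>N_{(j)})$.

\begin{theorem}\label{boot}
Assume $H_0$, \textnormal{(C4)} and \eqref{A}. In particular, $H_0$ and \textnormal{(C1)--(C4)} suffice. Then
$$
P(p_{\rm boot}\le\alpha)=\pi\Bigl(\sqrt{1-\rho_n^2}\Bigr)+o(1)\le\alpha+o(1).
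$$
The level converges to $\alpha$ if and only if $\rho_n\to0$.
\end{theorem}

\begin{proof}
\textbf{Joint normality.}
Let $\varphi$ be bounded and put $\tilde F=F+\sigma n^{-1/2}\sum_i\varphi(X_i)$. This has the form \eqref{F}, with $\tilde\Lambda_p\le\Lambda_p+C\sigma n^{1/p-1/2}$ and $\tilde\cE_1\le C\cE_1$. By \eqref{A} and Theorem~\ref{BE}(ii), $\tilde\Lambda_p\tilde\cE_1/\sigma^3\to0$.

It follows that the Wasserstein distance between $(\tilde F-\E\tilde F)/\sigma$ and the centered normal law of the same variance tends to zero. This comes from Theorem~\ref{BE}(i) along subsequences where that variance is bounded away from zero, and it is trivial along those where the variance tends to zero. By approximation in $L^2$, the conclusion extends to every square-integrable $\varphi$.

Pass to a subsequence on which $\Cov(F,Z_n)/\sigma\to r$, and put $W_n=(\log T_n-m_n)/\sigma$. By the Cram\'er--Wold device, $(W_n,Z_n)$ converges in law to a centered Gaussian vector $(W,Z)$. Here $W$ and $Z$ are standard normal and $\Cov(W,Z)=r$.

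\medskip
\noindent\textbf{The bootstrap law.}
Let $t_n\to t$. By (C4), the log-likelihood ratio of $\theta_0+n^{-1/2}\mathcal I^{-1/2}t_n$ to $\theta_0$ is $t^\top Z_n-\|t\|^2/2+o_p(1)$. Le Cam's third lemma then shows that $W_n\xrightarrow{d}N(r^\top t,1)$ under these parameters (van der Vaart, 1998, Theorem~7.2 and Example~6.7). Since $t_n\to t$ was arbitrary, the convergence is locally uniform in $t$.

The bootstrap replicates of $W_n$ are conditionally i.i.d., and they are generated at $t_n=Z_n+o_p(1)$. Therefore
$$
(W_n,W_n^{*(1)},\ldots,W_n^{*(B)})\xrightarrow{d}(W,\ r^\top Z+N_1,\ldots,\ r^\top Z+N_B),
$$
with $N_1,\ldots,N_B$ independent of $(W,Z)$. As $W-r^\top Z\sim N(0,1-\|r\|^2)$, the rejection probability tends to $\pi(\sqrt{1-\|r\|^2})$ along the subsequence.

\medskip
\noindent\textbf{Monotonicity.}
By symmetry, $\pi(1)=\alpha$. The density $q$ of $N_{(j)}$ is proportional to $(1-\Phi)^{j-1}\Phi^{B-j}\Phi'$. Since $B-j>j-1$, we have $q(y)>q(-y)$ for $y>0$. Hence
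$$
\pi(s)=P(N_{(j)}<0)+\int_0^\infty\{1-\Phi(y/s)\}\{q(y)-q(-y)\}\,dy
$$
is continuous and strictly increasing on $[0,1]$. All the assertions follow.
\end{proof}

\begin{remark}
Robins, van der Vaart and Ventura (2000) showed that plug-in $p$-values of asymptotically normal statistics are conservative when the asymptotic mean depends on the parameter. The last two parts of the proof follow their reasoning. Theorem~\ref{BE} supplies the joint normality that this reasoning requires.
\end{remark}

\section{Examples}

Both examples use the Gaussian kernel without a floor. For a set $\xi$ of at most $n$ points, let $R(x)$ be the distance from $x$ to $\xi\setminus\{x\}$, and let $S_x=\sum_{z\in\xi\setminus\{x\}}k(x,z)$. Adding a point $x$ changes $F$ by
$$
g(x)+\log S_x+\sum_{z\in\xi}\log\{1+k(z,x)/S_z\}.
$$
If $\rk_z(x)=r\ge2$, the term for $z$ is at most $1/(r-1)$. If $r=1$, it is at most $\log2+R(z)^2/(2h^2)$. By \eqref{stone},
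\begin{equation}\label{add}
0\le F(\xi\cup\{x\})-F(\xi)-g(x)+\frac{R(x)^2}{2h^2}\le C\log n+\sum_{z\in\xi}\frac{R(z)^2}{2h^2}\,\I\{R(z)>\|z-x\|\},
\end{equation}
and the last sum has at most $\gamma_d$ nonzero terms.

\medskip
\noindent\textbf{Example 1.} \textit{The Multivariate Normal Model.}
Al-Labadi et al.\ apply their test of normality with $d=2$ and $d=4$. Condition (C3)(c) excludes these dimensions, but Theorem~\ref{BE} is precise enough to cover them. We use the scale of the nearest neighbor distances at the edge of a normal sample, whose extremes were studied by Penrose (1998).

\begin{theorem}\label{normal}
Let $d\ge2$, and let the null model be $N_d(\mu,\Sigma)$ with both parameters unknown. Use the Gaussian kernel, $\varepsilon=0$ and the bandwidth \eqref{rot}. Under $H_0$:
\begin{itemize}[leftmargin=2.5em]
\item[(i)] $\sigma^2\ge c\,h^{-4}(\log n)^{d-3}$ for large $n$;
\item[(ii)] \eqref{A} holds, so $(\log T_n-m_n)/\sigma\xrightarrow{d}N(0,1)$;
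\item[(iii)] $P(p_{\rm boot}\le\alpha)\to\alpha$.
\end{itemize}
\end{theorem}

\begin{proof}
By invariance, take $\mu=0$ and unit coordinate variances. Conditions (C1) and (C4) hold. Lemmas~\ref{lower} and \ref{plug} give the first half of \eqref{A}, with $|g(x)|\le C(1+\|x\|^2)\log n$.

\medskip
\noindent\textbf{Nearest neighbor distances.}
Put $\tau=\sqrt{\log n}$ and $|x|=(x^\top\Sigma^{-1}x)^{1/2}$. The set $\mathcal B=\{nf\ge\tau^d\}$ is an ellipsoid $\{|x|\le r_n\}$ with $r_n\sim\sqrt2\,\tau$. Let $t(x)=\tau(|x|-r_n)_+$. Then $nf(x)\le\tau^de^{-t(x)}$ outside $\mathcal B$. If $\xi$ consists of between $\lfloor n/2\rfloor$ and $n$ independent observations, we claim that, for fixed $q\ge1$ and all $x$,
\begin{equation}\label{nn}
\E R(x)^q\le C\{nf(x)\}^{-q/d},\qquad \E\{\tau R(x)\}^q\le C\{1+t(x)\}^q .
\end{equation}
By equivalence of norms, we may prove this with distances measured in $|\cdot|$. Put $b=\max(|x|,1)$. For $r\le2b$, the ball of radius $r$ about $x$ contains a ball of radius $r/2$ inside $\{|y|\le b\}$, where $f\ge e^{-1/2}f(x)$. Thus $P\{R(x)>r\}\le\exp\{-cnf(x)r^d\}$. For $r>2b$, the ball contains $\{|y|\le r/2\}$, so $P\{R(x)>r\}\le e^{-cnr^2}$. Integration proves the first bound. The second follows directly for $x\in\mathcal B$, and by radial projection onto $\mathcal B$ otherwise.

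Integrate the first bound against $nf$ over $\mathcal B$, and the second over its complement. In polar coordinates, for $q>d$, both integrands decay exponentially in $\tau\bigl||x|-r_n\bigr|$. This gives
\begin{equation}\label{Lp}
n\E R^q\le C\tau^{2d-2-q}\quad(q>d),\qquad L_p\le Ch^{-2}\tau^{-2+(2d-2)/p}\quad(2p>d).
\end{equation}

\medskip
\noindent\textbf{Part (i).}
Let $\xi=\{X_2,\ldots,X_n\}$ and $\zeta(x)=\E\{F(\xi\cup\{x\})-F(\xi)\}$. The first Hoeffding component gives $\sigma^2\ge n\Var\,\zeta(X_1)$. For $|x|\le1$, \eqref{add} and \eqref{nn} give $\zeta(x)\ge-o(h^{-2}\tau^{-2})$.

Suppose now that $t(x)\ge1$, and put $s=\tau\|z-x\|$. Markov's inequality and \eqref{nn} with $q=d+3$ give
$$
nf(z)\,\E\bigl[\{\tau R(z)\}^2\,\I\{\tau R(z)>s\}\bigr]\le C\tau^d(1+s)^{-d-1}.
$$
For $z\in\mathcal B$ this uses the first bound in \eqref{nn} and the fact that $s\ge c$. For $z\notin\mathcal B$ it uses the second bound and $nf(z)\le\tau^de^{-t(z)}$. Integrating in $z$, the sum in \eqref{add} has mean at most $C_1h^{-2}\tau^{-2}$, where $C_1$ does not depend on $x$.

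For a small constant $c$, the ball of radius $ct(x)/\tau$ about $x$ contains on average at most $Ct(x)^de^{-t(x)/2}$ observations. Hence $\E R(x)^2\ge c't(x)^2/\tau^2$ once $t(x)$ exceeds a constant. We can therefore fix $t_0$ so that, for large $n$,
$$
\zeta(x)\le-h^{-2}\tau^{-2}\qquad\text{whenever } t_0\le t(x)\le t_0+1 .
$$
This shell has probability at least $c\tau^{2d-2}/n$. Comparing it with $\{|x|\le1\}$ gives $n\Var\,\zeta(X_1)\ge ch^{-4}\tau^{2d-6}$, which is (i).

\medskip
\noindent\textbf{Part (ii).}
We have $G_p=O(n^{1/p}\log n)$. For large fixed $p$, part (i) and \eqref{Lp} therefore give
$$
\Lambda_p/\sigma\le C\tau^{-(d-1)(1-2/p)} .
$$
For $d\ge4$ and $p>6$, this is $o(1/\log n)$, and Theorem~\ref{BE}(ii) proves \eqref{A}.

For $d=2,3$, apply Theorem~\ref{BE}(iii) with cubes of side $h/\sqrt d$. Here $\mathcal D\le Ch^{-d}\tau^d$, and \eqref{Lp} holds with $p=2$. Thus
$$
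\cE_2\le C\bigl(h^{-d}\tau^d\log^5n+h^{-4}\tau^{2d-6}\bigr)\le C\sigma^2 .
$$
Hence $\cE_1\le C\sigma^2$, and \eqref{A} follows again.

\medskip
\noindent\textbf{Part (iii).}
By Theorem~\ref{boot}, it suffices to show that $\rho_n\to0$. Below, $\eta>0$ is arbitrarily small. Let $u=\hat f_{-1}(X_1)/f(X_1)$, computed with $H=h^2A^{-1}$. Since $\E u=1$, the Kullback--Leibler risk is
$$
\cR(A)=-\E\log u=\E(u-1-\log u)\ge0 .
$$
We have $u-1-\log u\le C\{1+(-\log u)_+\}(\sqrt u-1)^2$ and $-\log u\le C\log n+R_1^2/h^2$. As $d\ge2$, it follows that
$$
\cR(A)\le C\log n\;\E\int\bigl(\hat f_{-1}^{1/2}-f^{1/2}\bigr)^2+C\,\E(R_1/h)^d .
$$
The mean $\bar f$ of $\hat f_{-1}$ is the $N_d(0,\Sigma+H)$ density, so $\int(\bar f^{1/2}-f^{1/2})^2=O(h^4)$. Pointwise,
$$
\E\bigl(\hat f_{-1}^{1/2}-\bar f^{1/2}\bigr)^2\le\min\{2\bar f,\ \Var(\hat f_{-1})/\bar f\}\le\min\{2\bar f,\ C/(nh^d)\}.
$$
Using $1/(nh^d)\asymp h^4$ and \eqref{pack}, we obtain $\sup_A\cR(A)=O(n^\eta h^4)$.

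By \eqref{cum}, the bound $R_1\le R$, and \eqref{Lp} with $q=d+4\ge6$, the third derivatives of $\cR$ are $O(n^\eta)$. A central difference with step $h^{4/3}$ now gives
$$
\nabla\cR(I_d)=O(n^\eta h^{8/3}).
$$
By \eqref{unfloor}, $b_n=-\nabla\cR(I_d)+O(n^\eta h^4)$, so $b_n$ obeys the same bound.

The covariance of $\Psi_0(I_d)-\sum_i\log f(X_i)$ with $\sum_i\dot\ell(X_i)$ is the gradient at $\theta_0$ of its expectation under $\theta$. For $\theta=(\mu',\Sigma')$, a linear change of variables shows that this expectation is
$$
n\bigl\{\mathrm{KL}(f_0(\cdot;\theta)\,\|\,f)-\cR(M^\top M)\bigr\},\qquad M=(\Sigma')^{1/2}\Sigma^{-1/2}.
$$
The first term has zero gradient at $\theta_0$. Adding the contribution of $\langle b_n,\psi\rangle$, we get $\|\Cov(F,Z_n)\|=O(n^{1/2+\eta}h^{8/3})$. By Lemma~\ref{lower}, $\rho_n=O(n^\eta h^{2/3}\log n)\to0$.
\end{proof}

For $d=2,3$, part (i) shows that $\sigma$ exceeds the classical scale $h^{-d/2}$ by a power of $n$. The limit is still normal, but the normalization suggested by the compact-support theory is wrong.

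\medskip
\noindent\textbf{Example 2.} \textit{Failure of Universality for $d\le4$.}
Choose integers $n_1<n_2<\cdots$, with $n_1$ large, growing so quickly that $a_j=\exp(\sqrt{\log n_j})$ satisfies $a_{j-1}\le\log n_j$. Let $Q_0=[0,1]^d$ and $Q_j=(a_j,0,\ldots,0)+Q_0$. Let $f$ equal $1/n_j$ on $Q_j$ for $j\ge1$, and put the remaining mass uniformly on $Q_0$. Then $f$ is bounded, and $X_1$ and $\log f(X_1)$ have all moments. Take the simple null hypothesis $f$ and $h=n^{-1/d}\log n$. All conditions of Theorem~\ref{CLT}, case (c), hold except $d\ge5$.

Let $n=n_j$. With probability tending to one, no observation lies in a cube $Q_i$ with $i>j$. The number $M_j$ of observations in $Q_j$ converges in law to a Poisson variable with mean one. Given the first event and $M_j=m$, the other $n-m$ observations are i.i.d.\ on a set of diameter $O(\log n)$. Let $F^{(m)}$ be the statistic \eqref{F} computed from them.

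For this sample, \eqref{pack} and $d\le4$ give $L_2^2=O(h^{-4}\log^4n)$. Also $|g|\le\log n$ and $n\le h^{-4}\log^4n$. For each fixed $m$, Theorem~\ref{BE}(iii) and \eqref{add} therefore give
$$
\Var F^{(m)}=O(h^{-4}\log^8n),\qquad \E F^{(m)}-\E F^{(0)}=O(h^{-2}\log^2n).
$$
Now restore the $m$ points of $Q_j$. They change the other summands by $o(1)$ in total. Their own summands add up to $O(h^{-2})$ if $m\ge2$, and to $-\{1+o(1)\}a_j^2/(2h^2)$ if $m=1$. Since $a_j$ grows faster than every power of $\log n_j$,
$$
-\frac{2h^2}{a_j^2}\bigl(F-\E F^{(0)}\bigr)\xrightarrow{d}\mathrm{Bernoulli}(e^{-1})\qquad\text{along }n=n_j .
$$
By the convergence of types theorem, no centering and scaling of $\log T_n$ gives a nondegenerate normal limit. Thus (C3)(c) cannot be extended to any $d\le4$.

\section{Discussion and Conclusion}

This paper has shown that the leave-one-out kernel log-likelihood ratio is approximately normal whenever its standard deviation exceeds the size of its largest summand by a logarithmic factor. The result needs no regularity of the density, and it does not distinguish between the degenerate null case and fixed alternatives. It yields asymptotic control of the bootstrap level in regular parametric models.

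The results also bear on the choice of kernel. With the unmodified Gaussian kernel and $d\le4$, a single isolated observation can destroy asymptotic normality, even when all moments are finite. A floor of size $n^{-\beta}$ removes this possibility for any $\beta\ge1$. It also makes the statistic well defined for compactly supported kernels.

Some cases remain outside the limit theorems. For the Gaussian kernel without a floor and $d\le4$, we have verified \eqref{A} only for the normal model with $d\ge2$. Outside the normal model, we have proved that the asymptotic level is at most $\alpha$, and equality requires a separate check that $\rho_n\to0$. We have not treated reflection at a boundary, kernels that are not radial, or cross-validated bandwidths.

\section*{References}
\begin{itemize}[label={},leftmargin=1.5em,itemindent=-1.5em,itemsep=1pt]
\item Al-Labadi, L., Alzaatreh, A., Yu, R. and Bao, K. (2026). Goodness-of-fit tests via kernel density estimation: univariate and multivariate approaches. arXiv:2610.22541.
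\item Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. \emph{Ann. Statist.} 1, 1071--1095.
\item Chatterjee, S. (2008). A new method of normal approximation. \emph{Ann. Probab.} 36, 1584--1610.
\item Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143, 1--40.
\item Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Ann. Statist.} 9, 586--596.
\item Fan, Y. (1994). Testing the goodness of fit of a parametric density function by kernel method. \emph{Econometric Theory} 10, 316--356.
\item Gin\'e, E., Mason, D. M. and Zaitsev, A. Yu. (2003). The $L_1$-norm density estimator process. \emph{Ann. Probab.} 31, 719--768.
\item Hall, P. (1987). On Kullback--Leibler loss and density estimation. \emph{Ann. Statist.} 15, 1491--1519.
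\item Hall, P. and Morton, S. C. (1993). On the estimation of entropy. \emph{Ann. Inst. Statist. Math.} 45, 69--88.
\item Hong, Y. and White, H. (2005). Asymptotic distribution theory for nonparametric entropy measures of serial dependence. \emph{Econometrica} 73, 837--901.
\item Lachi\`eze-Rey, R., Schulte, M. and Yukich, J. E. (2019). Normal approximation for stabilizing functionals. \emph{Ann. Appl. Probab.} 29, 931--993.
\item Linial, N., Mansour, Y. and Nisan, N. (1993). Constant depth circuits, Fourier transform, and learnability. \emph{J. ACM} 40, 607--620.
\item Maurer, A. and Pontil, M. (2018). Empirical bounds for functions with weak interactions. arXiv:1803.03934.
\item Penrose, M. D. (1998). Extremes for the minimal spanning tree on normally distributed points. \emph{Adv. Appl. Probab.} 30, 628--639.
\item Robins, J. M., van der Vaart, A. and Ventura, V. (2000). Asymptotic distribution of $P$ values in composite null models. \emph{J. Amer. Statist. Assoc.} 95, 1143--1156.
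\item Robinson, P. M. (1991). Consistent nonparametric entropy-based testing. \emph{Rev. Econom. Stud.} 58, 437--453.
\item Schulte, M. and Trapp, V. (2022). Lower bounds for variances of Poisson functionals. arXiv:2212.11896.
\item Shi, Z., Balasubramanian, K. and Polonik, W. (2022). A flexible approach for normal approximation of geometric and topological statistics. arXiv:2210.10744.
\item Stone, C. J. (1977). Consistent nonparametric regression. \emph{Ann. Statist.} 5, 595--620.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Zheng, J. X. (2000). A consistent test of conditional parametric distributions. \emph{Econometric Theory} 16, 667--691.
\end{itemize}

\end{document}
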